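# The Exact Price of Rare Changes: A Change-Detection Framework for Non-Stationary Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian bandits whose means change at memoryless random times, with probability $\lambda$ per slot. In the two-armed model of Ghatak, the gap between the arms lies in $[\Delta_\mu,\Delta_{\max}]$ and every change moves both means by at least $\Delta_m$. We prove that, as $\lambda\to0$, the minimax regret per slot is
$$\Big(\sigma^2\max\Big\{\frac{2\Delta_{\max}}{\Delta_m^2},\frac1{2\Delta_\mu}\Big\}+o(1)\Big)\,\lambda\ln\frac1\lambda .$$
The upper bound is unconditional and assumes no minimum time between changes. Over long horizons, it is attained without knowledge of $\lambda$, $\Delta_m$, $\Delta_{\max}$ or the horizon. For $K$ arms, assuming only that the previously optimal arm moves, we determine how often our policy plays each suboptimal arm, and we prove that these counts are Pareto optimal. Besides exploration and detection, they contain a third cost: a drop in the optimal mean must be confirmed with twice the evidence needed to detect it.

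## 1 Introduction

In a multi-armed bandit (MAB), a player repeatedly selects an arm and sees only the reward of that arm. When the reward distributions change from time to time, the player must also notice that what it has learned is out of date. Ghatak [1] studied a two-armed Gaussian model with Poisson change times. His policy, TS-CD, runs Thompson sampling for $T_N$ slots, commits to an arm, and restarts when a test on the last $n_T$ rewards signals a change. The main theorem of [1] asserts that, with a certain probability $p_{tot}<1$, the expected regret is of order
$$\lambda T\,\ln (T_N)\;\Gamma\Big(\tfrac{T}{T_N+n_T},\lambda T\Big)\Big/\,\Gamma\Big(\tfrac{T}{T_N+n_T}\Big).$$
It concludes that the time-averaged regret vanishes.

That bound leaves out missed detections, closely spaced changes and the detection delay. Moreover, when $\lambda(T_N+n_T)<1$, the ratio of Gamma functions tends to one as $T\to\infty$. We show that the time-averaged regret cannot vanish under any policy, and we find its optimal value to first order in $\lambda$.

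**Related Work:** If an unplayed arm can change unnoticed, regret of order $\sqrt T$ is unavoidable [2]. Adaptive policies achieve $\tilde O(\sqrt{KGT})$ for $G$ changes [3]–[6]. Min and Russo [7] bound the per-slot regret in terms of the entropy rate of the optimal arm.

The closest works assume, like [1], that all arms change together. Mukherjee and Maillard [8] obtain gap-dependent bounds that are logarithmic in $T$ per change, under a separation condition on the change times. Komiyama *et al.* [9] obtain $\tilde O(\sqrt T)$ regret for abrupt global changes, with a scheme that covers Thompson sampling. A bound of order $G\log T$ for a related control problem also requires separation [10]. With memoryless changes, any fixed separation condition is eventually violated, and a cost of $\log T$ per change gives no bound on the long-run average.

On the converse side, Huang *et al.* [5] prove a bound of order $KG\log(T/G)$ and point out that it does not capture the cost of reacting to changes. Gafni *et al.* [11] give a lower bound of logarithmic order per change for recurring environments. We know of no earlier result with matching constants for our problem.

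Several of our ingredients are classical. The exploration cost is that of Lai and Robbins [12], and its value $\sigma^2/(2\Delta)$ for a known gap appears in [13]. We use the divergence method of [14], and we describe optimal play by information constraints in the spirit of [15]. The detection delay, its lower bound and window-limited likelihood tests go back to Lorden [16] and Lai [17]. The scale $\lambda\ln(1/\lambda)$ is familiar from the filtering of slowly switching Markov chains [18]. The cycle of learning, committing and monitoring comes from [1].

### 1.1 Contributions and Organization

- Section 2 introduces *certify-and-monitor with change detection* (CM-CD). It replaces the Thompson sampling stage of [1] by sequential tests that reuse the rewards collected during the detection delay.
- Section 3 proves the exact minimax constant for two arms (Theorem 1) and instance-wise optimality for $K$ arms (Theorem 2). It then removes the knowledge of $\lambda$ (Theorem 3). Compared with [8], the cost per change is $\ln(1/\lambda)$ times a sharp constant, for arbitrarily long horizons and without a separation condition.
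- Section 4 evaluates the constants for the radio access application of [1].

## 2 The $K$-Armed Bandit Setting

Time is divided into segments $l=0,1,\dots$, which start at slots $1=T_0<T_1<\cdots$. Each slot $t\ge2$ starts a new segment independently with probability $\lambda$. The lengths $D_l=T_{l+1}-T_l$ are thus geometric, which is the slotted form of Poisson arrivals. We write $L=\ln(1/\lambda)$.

A sequence $\mu=(\mu_l)$ of vectors in $\mathbb R^K$ is fixed in advance. Playing arm $a$ in slot $t$ of segment $l$ yields $\mu_{l,a}+\sigma\xi_t$. The $\xi_t$ are independent standard normal variables, independent of the change times, and $\sigma$ is known. Let $b_l$ be the optimal arm, $\mu_l^*$ its mean, and $\Delta_{l,a}=\mu^*_l-\mu_{l,a}$. We assume
$$0<\Delta_\mu\le\Delta_{l,a}\le\Delta_{\max}\quad(a\ne b_l),\qquad \delta_l:=|\mu_{l,b_{l-1}}-\mu_{l-1,b_{l-1}}|\ge\Delta_m>0. \tag{1}$$
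The player is given a lower bound $g\in[0,\Delta_\mu]$ on the gaps. The choice $g=0$ means that nothing is known.

Let $\mathcal G$ be the class of two-armed sequences satisfying (1) in which *both* means move by at least $\Delta_m$ at each change. It contains the instances of [1], with $\Delta_{\max}=\mu_{\max}-\mu_{\min}$. The common level of the two means is unrestricted in $\mathcal G$.

**Regret:** Let $N_{l,a}$ be the number of plays of $a$ in segment $l$. The regret of that segment is $R_l=\sum_a\Delta_{l,a}N_{l,a}$, and $\mathcal R(T)$ denotes the regret of the first $T$ slots. For $a\neq b_l$, define
$$z_{l,a}=\begin{cases}2\sigma^2/\min\{\Delta_{l,a}+g,\ \delta_l\}^2,& l\ge1\text{ and } a=b_{l-1},\\[2pt] 2\sigma^2/(\Delta_{l,a}+g)^2,&\text{otherwise.}\end{cases} \tag{2}$$
Suppose that $b=b_{l-1}$ differs from $c=b_l$. Put $\gamma_a=\mu_{l,a}-\mu_{l-1,a}$, $\rho_l=\mu^*_{l-1}-\mu^*_l$, and
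$$\Psi_l(x,y)=x_c\gamma_c^2+\sum_{a\ne b,c}\frac{x_ay_a}{x_a+y_a}\gamma_a^2 .$$
We call such a change a *drop* if $\rho_l>0$ and $\rho_l\ge g$. Define $x^*_{l,a}=z_{l,a}$, except that at a drop
$$x^*_{l,b}=\max\Big\{z_{l,b},\ \frac{4\sigma^2-\Psi_l(x^*_{l-1},z_l)}{\delta_l^2}\Big\}. \tag{3}$$

**CM-CD:** We rescale to $\sigma=1$ in the algorithm, the lemmas and all proofs. The policy takes $g$ and a guess $n\ge2$ of $1/\lambda$, and sets
$$m=\lceil(\ln n)^{1/5}\rceil,\quad W=m^7,\quad B=\lceil n/m^3\rceil,\quad h=m+\ln(4nW),\quad \eta=\sqrt{2h/W}.$$
For a list $X$ of rewards, let $\bar X^{(s)}$ be the average of its last $s$ entries, and let
$$S(X,u)=\max_{1\le s\le|X|}s\,\big(|\bar X^{(s)}-u|-\eta\big)_+^2,\qquad S(\emptyset,u)=0 .$$
A *poll* plays every arm $m$ times. Its winner is the arm with the largest average.

---

**Algorithm 1: CM-CD.** Repeat the following *episode*. An episode that ends in an alarm *hands over* to the next one its leader, reference, buffer and final functions (4). In the next episode, the old leader, reference and functions are denoted by $b$, $r'$ and $F'_a$. Other endings hand over nothing.

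1. **Election.** Hold a poll. Its winner $c$ is the *leader*.

2. **Calibration.** Play $c$ for $W$ slots. The average $r$ is the *reference*.

3. **Certification.** Each $a\ne c$ has a list $X^a$. Initially it is the handed-over buffer if $a=b$, and it is empty otherwise. With $k_a$ its initial length, define
$$F_a(u)=\min_{0\le k\le k_a}\big[S(X^a_{1:k},r')+S(X^a_{k+1:\,\mathrm{end}},u)\big]. \tag{4}$$
Treat these arms one at a time, with $b$ last. Play $a$, appending its rewards to $X^a$, until
$$\inf_{u\ge r+g}F_a(u)\ge2h. \tag{5}$$
If $a=b$ and $r'-r\ge\max\{g-2\eta,3\eta\}$, require simultaneously that
$$S(X^b,r')+F'_c(r)+\sum_{a\ne b,c}\inf_u\big[F'_a(u)+F_a(u)\big]\ge4h. \tag{6}$$
If some arm has not passed after $W$ plays, end the episode.

4. **Monitoring.** Alternate *runs* of $B$ plays of $c$ with polls. The *buffer* holds the latest rewards of the current run, at most $W$ of them. End the episode with an *alarm* as soon as $S(\text{buffer},r)\ge2h$. End it without an alarm if $c$ loses a poll.

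---

The minimum in (4) ranges over the unknown position of the change in the buffer, so that the buffer can safely count as exploration. Test (6) pools two episodes to reject the hypothesis that nothing has changed. The occasional polls limit the duration of every mistake.

## 3 Mathematical Characterization of CM-CD

Three events can raise the regret above its typical value.

- $E_1$: A suboptimal leader is certified (Lemma 3).
- $E_2$: A change finds the policy unprepared, for instance after a very short segment (Lemma 4).
- $E_3$: The noise near a change is atypical (Lemma 4).

Lemma 5 counts the plays when none of these occurs, and Lemma 6 gives the converse.

Until Theorem 3, we assume $1/4\le\lambda n\le24$. Throughout, $\lambda$ is sufficiently small. This threshold and all implied constants depend only on $K$, $\sigma$ and the constants in (1). Note that
$$L\asymp m^5,\qquad h=L+O(m),\qquad \eta=O(1/m),\qquad \lambda B=O(m^{-3}),\qquad e^{-h}=O(\lambda e^{-m}).$$
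A quantity is *negligible* if it is $O(e^{-\epsilon m})$ for some constant $\epsilon>0$. It remains so after multiplication by a power of $m$. Steps 1–3 form the *setup* of an episode and take at most $2KW$ slots.

Let $\mathcal F_l$ be generated by $T_0,\dots,T_l$ and the history before slot $T_l$. For nonnegative random variables $(Z_l)$, the symbol $\|Z_l\|$ denotes either of the quantities
$$\sup_l\mathbb EZ_l\qquad\text{and}\qquad \mathbb E\Big[\sum_{l:T_l\le\tau}Z_l\Big]\Big/\,\mathbb E\,\#\{l:T_l\le\tau\},$$
where $\tau\ge1$ is a bounded stopping time. Every estimate below holds for both. Both are monotone and subadditive, with $\|1\|=1$. Since $\{T_l\le\tau\}$ belongs to $\mathcal F_l$ and decreases in $l$, both also satisfy
$$\|Z_l\|=\|\mathbb E[Z_l\mid\mathcal F_l]\|,\qquad \|Z_l\|\le\mathbb EZ_0+\|Z_{l+1}\|. \tag{7}$$
By memorylessness, for any set $\mathcal S$ of states of the policy,
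$$\mathbb P(\text{segment } l\text{ ends in }\mathcal S\mid\mathcal F_l)=\lambda\,\mathbb E[\#\{\text{slots of segment }l\text{ after which the state is in }\mathcal S\}\mid\mathcal F_l]. \tag{8}$$

Write $\xi(A)=\sum_{t\in A}\xi_t$. If the entries of a nonempty list $X$ have a common mean within $\eta$ of $u$, then
$$S(X,u)\le\max_A\ \xi(A)^2/|A|, \tag{9}$$
where $A$ ranges over the slot sets of the suffixes of $X$.

For an interval $J$, let $\Xi(J)$ be the maximum of $\sum_i\xi(A_i)^2/|A_i|$ over families of at most $K$ disjoint nonempty sets $A_i\subset J$, each a union of at most two intervals. Put $M=4KW$ and $J_l=[T_l-M,T_l+M]\cap[T_{l-1},\infty)$, with $T_{-1}=1$. Finally, let $f(y)=e^{\min\{y,4h\}/2}$, so that $f(y+y')\le f(y)f(y')$ for $y,y'\ge0$.

**Lemma 1.** *For a fixed interval $J$ of at most $2M+1$ slots, $\mathbb Ef(\Xi(J))\le m^{O(1)}$. In particular, $\mathbb P(\Xi(J)\ge2h)=O(\lambda)$.*

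*Proof.* For a standard normal $\zeta$, splitting at $|\zeta|=2\sqrt h$ gives $\mathbb Ef(\zeta^2)\le2\sqrt h+2$. Disjoint sets give independent sums, so each family contributes at most $(2\sqrt h+2)^K$. There are $m^{O(1)}$ families. The last claim follows from Markov's inequality. ∎

The lemma also applies to $J_l$, conditionally on $\mathcal F_{l-1}$ and $T_l$.

**Definition 1.** An episode is *native* to segment $l$ if it starts there. It is *inherited* if it starts earlier and is still running at $T_l$. The reference of an episode native to $l$ is *accurate* if $|r-\mu_{l,c}|\le\eta$. A native episode *fails* if, within its segment, it elects a suboptimal leader, obtains an inaccurate reference, or ends. A monitoring episode is *$l$-alert* if $|r-\mu_{l,c}|\ge\Delta_m/2$.

**Lemma 2.** *The following hold in segment $l$, conditionally on any history.*

*(a) A newly started episode fails with negligible probability, whatever was handed over to it. Hence the expected number of native episodes after the first is negligible.*

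*(b) An episode monitoring a suboptimal leader occupies $O(B)$ further slots of the segment in expectation.*

*(c) An $l$-alert episode occupies more than $3jW$ further slots of the segment with probability at most $(2e^{-h})^j$.*

*Proof.* A poll inside the segment has a suboptimal winner with probability at most $Ke^{-m\Delta_\mu^2/4}$. This proves (b) and handles the election in (a).

An average of $W$ new rewards misses its mean by more than $\eta$ with probability at most $2e^{-h}$. Suppose that the election is correct and no such miss occurs in the setup. After $W$ plays of $a\ne b_l$, we have $F_a(u)\ge W(\Delta_\mu-3\eta)^2\ge4h$ for all $u\ge r$. If (6) is imposed, then $r'>r$, and the same bound holds for its first term. Thus certification succeeds.

With an accurate reference, (9) bounds the probability of an alarm by $2We^{-h}$ per slot. The rest of the segment has expected length at most $1/\lambda$ and contains $O(m^3)$ polls in expectation. An alarm or a lost poll therefore has negligible probability. A further native episode requires a failure of the preceding one, which proves (a).

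For (c), the next $3W$ slots of the monitoring schedule contain $W$ consecutive plays in one run. If their average is within $\eta$ of its mean, the alarm statistic is at least $W(\Delta_m/2-2\eta)^2\ge2h$. Iterating gives the claim. ∎

An episode inherited by segment $l$ is *sound* if it is native to $l-1$ and, at the change, is monitoring $b_{l-1}$ with an accurate reference. By (1), it is then $l$-alert. We use three variables:

- $U_l$ indicates that segment $l$ does not begin with a sound episode, with $U_0=0$.
- $P_l$ indicates that it does not begin with an $l$-alert episode, with $P_0=0$.
- $V_l$ counts its native episodes that begin monitoring a suboptimal leader within the segment.

**Lemma 3.** $\|V_l\|\le O(\lambda)+o(1)\big(\|U_l\|+\|V_l\|\big)$.

*Proof.* We first set aside some of the episodes counted by $V_l$.

Call a handover *suspect* if it comes from a non-native episode when $U_l=1$, or from a native episode with a suboptimal leader. There are at most $U_l+V_l$ of these. Set aside the episode that receives a suspect handover, and also its successor. Each is identified before its election, so together they contribute $o(1)(\|U_l\|+\|V_l\|)$.

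Set aside native episodes with inaccurate references, and their successors. Also set aside the first two native episodes if a sound inherited episode occupies more than $3W$ slots of the segment. By Lemma 2 and its proof, these contribute $O(e^{-h})$.

Let $e$ be a remaining episode counted by $V_l$, with leader $c\neq b:=b_l$. The number $u^*=\max\{\mu_{l,b},r+g\}$ is within $\eta$ of $\mu_{l,b}$, and (5) gives $F_b(u^*)\ge2h$. There are three cases.

*Case 1: $e$ received no buffer of arm $b$.* By (9), $\Xi\ge2h$ on the first $M$ slots from the start of $e$. This has conditional probability $O(\lambda)$ for each native episode, and there are $O(1)$ native episodes in expectation.

*Case 2: $e$ received a buffer of $b$ from a sound inherited episode.* In (4), let $k$ be the number of entries that precede $T_l$. Applying (9) to both terms gives $\Xi(J_l)\ge2h$. By Lemma 1 and (7), this case contributes $O(\lambda)$.

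*Case 3: $e$ received a buffer of $b$ from a native episode $e'$.* Here $r'-r\ge\Delta_\mu-2\eta\ge\max\{g-2\eta,3\eta\}$, so (6) was imposed. The quantity
$$Y(e')=\sum_{a\ne b}\ \sup_{|u-\mu_{l,a}|\le\eta}F'_a(u)$$
is determined when $e'$ begins monitoring.

If $e'$ received no buffer of an arm $a\neq b$, then (9) bounds $Y(e')$ by $\Xi$ of the first $M$ slots from the start of $e'$. Otherwise its handover, which is not suspect, came from a sound inherited episode. The split of Case 2 then gives $Y(e')\le\Xi(J_l)$. Summing over all native $e'$ of these two kinds, Lemmas 1 and 2(a) yield
$$\Big\|\sum_{e'}f(Y(e'))\Big\|\le m^{O(1)}.$$

Suppose that the setup of $e$ finishes at slot $t$. Let $J(t)$ consist of the slots of $(t-M,t]$ that follow the setup of $e'$. Take $u=\mu_{l,a}$ in (6) and apply (9). This gives $Y(e')+\Xi(J(t))\ge4h$.

For each fixed $t$, given the history through the setup of $e'$, this inequality has probability at most $m^{O(1)}e^{-2h}f(Y(e'))$. The remaining length of the segment is independent of the noise and has mean at most $1/\lambda$. A union bound over $t$ shows that Case 3 contributes at most $m^{O(1)}e^{-2h}/\lambda=O(\lambda)$. ∎

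Case 3 explains the doubled threshold in (6). Noise can imitate a change at any of about $1/\lambda$ positions, while the probability of certifying the imitation must remain of order $\lambda$.

Let $H_l$ be the event that both of the following hold:

- The first native episode of segment $l$ exists and does not fail. At the end of the segment it is monitoring, with at least $W$ plays left in its run.
- $|\xi(A)|\le\sqrt{m|A|}$ for every interval $A\subset J_l$.

Events with negative indices are taken to be certain. Put $\Omega_l=H_{l-1}\cap H_l$ and $\Omega_l^*=\Omega_{l-1}\cap\Omega_l$. On $\Omega_l$, let $\tilde N_{l,a}$ be the number of rewards from segment $l$ in the final list $X^a$ of the native episode.

**Lemma 4.** *$\|1-\mathbf 1_{\Omega^*_l}\|$ is negligible. Moreover, the nonnegative variables $Z_l=\sum_{a\ne b_l}(N_{l,a}-\mathbf 1_{\Omega_l^*}\tilde N_{l,a})$ satisfy $\|Z_l\|=O(m^4)$.*

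*Proof.* By (1), an episode that monitors $b_l$ and is not $l$-alert is $(l+1)$-alert. So whenever the state in segment $l$ is not $(l+1)$-alert, one of the following holds:

- The policy is in a setup.
- The episode is $l$-alert.
- The episode monitors a suboptimal leader, and it is either inherited with $P_l=1$ or counted by $V_l$.

Lemma 2 and (8) therefore give
$$\mathbb E[P_{l+1}\mid\mathcal F_l]\le O(\lambda W)+O(\lambda B)\big(P_l+\mathbb E[V_l\mid\mathcal F_l]\big). \tag{10}$$
Next, $U_{l+1}=1$ requires that the inherited episode outlasts segment $l$, or that the segment ends in a setup, or that a native episode monitors with an inaccurate reference or a suboptimal leader. Thus
$$\mathbb E[U_{l+1}\mid\mathcal F_l]\le O(\lambda W)+P_l+\mathbb E[V_l\mid\mathcal F_l].$$
All the norms are finite by Lemma 2(a), and $\lambda B=o(1)$. Combining these two inequalities with (7) and Lemma 3, we obtain
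$$\|P_l\|+\|V_l\|+\|U_{l+1}\|=O(\lambda W). \tag{11}$$

The monitoring slots with fewer than $W$ plays left in the run, polls included, form stretches of length at most $2W$. Each stretch after the first is preceded by at least $B-W$ other slots. By (8), the segment ends in such a stretch with probability $O(\lambda W+W/B)$, which is negligible. The noise condition in $H_l$ fails with probability $O(M^2e^{-m/2})$. Together with (7), (11) and Lemma 2(a), this proves the first claim.

The plays counted in $Z_l$ are of three kinds.

1. *Polls during monitoring, and the election on $\Omega_l^*$.* These number $O(m(1+D_l/B))$, which has norm $O(m^4)$.
2. *Outside $\Omega^*_l$, plays in setups or in an inherited episode that is $l$-alert at the change.* Apart from terms of negligible norm (Lemma 2(a),(c)), these number $O(W)(1-\mathbf 1_{\Omega_l^*})$. This also has negligible norm.
3. *Other plays of a suboptimal leader during monitoring.* By Lemma 2(b) and (11), their norm is $O(B)(\|P_l\|+\|V_l\|)=O(\lambda BW)=O(m^4)$. ∎

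**Lemma 5.** *On $\Omega_l$, every $a\ne b_l$ satisfies $z_{l,a}L-O(m^4)\le\tilde N_{l,a}=O(L)$. Furthermore, $\tilde N_{l,a}\le z_{l,a}L+O(m^4)$ unless $a=b:=b_{l-1}$ and (6) is imposed. In that case $\rho_l\ge\max\{g-4\eta,\eta\}$, and on $\Omega^*_l$*
$$\tilde N_{l,b}\le\max\Big\{z_{l,b}L,\ \frac{4L-\Psi_l(\tilde N_{l-1},\tilde N_l)}{\delta_l^2}\Big\}+O(m^4). \tag{12}$$

*Proof.* Write $\alpha\succeq\beta$ for $\alpha\ge\min\{\beta,5h\}-O(m^4)$. A bounded number of such relations between nonnegative quantities can be added. All counts considered below are at most $5L/\min\{\Delta_\mu,\Delta_m\}^2$.

On $H_l$, a union $A$ of two intervals in $J_l$ satisfies $|\xi(A)|\le\sqrt{2m|A|}$. Suppose that $X$ ends with $s=O(L)$ rewards of mean $\theta$, collected on such a set, and that $|u-u_0|\le\eta$. Then
$$\sqrt{S(X,u)}\ge\sqrt s\,|u_0-\theta|-2\eta\sqrt s-\sqrt{2m}.$$
The last two terms are $O(m^{3/2})$, and $\sqrt h=O(m^{5/2})$. Hence
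$$S(X,u)\succeq s(u_0-\theta)^2. \tag{13}$$

*Detection delay.* For $l\ge1$, the inherited episode is sound and has at least $W$ plays left in its run. By (13), it raises an alarm after $d\le2L/\delta_l^2+O(m^4)<W$ plays in segment $l$. At that time the square root of its statistic is at most $\sqrt d\,\delta_l+\sqrt{2m}$. Therefore
$$d\,\delta_l^2\ge2h-O(m^4). \tag{14}$$

*Test (5).* Suppose that $X^a$ currently contains $N$ rewards from segment $l$. Of these, $d_a$ came from the buffer, where $d_a=d$ for $a=b_{l-1}$ and $d_a=0$ otherwise. Let $|u-u_0|\le\eta$ and $v=u_0-\mu_{l,a}$.

By (13), a split in (4) at or before the change has value $\succeq Nv^2$. A split $i\le d_a$ entries after the change has value $\succeq i\delta_l^2+(N-i)v^2$. This expression is affine in $i$, so (14) gives
$$F_a(u)\succeq\min\{Nv^2,\ 2h+(N-d_a)v^2\}. \tag{15}$$
For $u\ge r+g$, take $u_0=\max\{u,\mu_l^*+g\}$, so that $v\ge\Delta_{l,a}+g$. Since $d_a\le z_{l,a}L+O(m^4)$, test (5) holds whenever $N\ge z_{l,a}L+Cm^4$, for a large enough constant $C$.

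Conversely, the split at the change gives
$$F_a(r+g)\le2m+\big(\sqrt N(\Delta_{l,a}+g)+\sqrt{2m}\big)^2.$$
Together with $N\ge d_a$ and (14), this shows that passing requires $N\ge z_{l,a}L-O(m^4)$.

*Test (6).* The bound on $\rho_l$ follows from $|r'-r-\rho_l|\le2\eta$. By (13), $S(X^b,r')\succeq N\delta_l^2$, which already gives $\tilde N_{l,b}=O(L)$.

On $\Omega^*_l$, inequality (15) also applies to the functions $F'_a$. Using
$$\inf_u\,[x(u-p)^2+y(u-q)^2]=\frac{xy}{x+y}(p-q)^2,$$
we find that the left side of (6) is
$$\succeq N\delta_l^2+\min\{2h,\ \Psi_l(\tilde N_{l-1},\tilde N_l)\}.$$
Since $z_{l,b}\delta_l^2\ge2$, both tests hold once $N$ exceeds the maximum in (12) by $Cm^4$. ∎

We turn to the converse. In the next lemma $\lambda\to0$, and the policy is arbitrary and may depend on $\lambda$. A regret is *small* if its expectation is at most $\lambda^{-o(1)}$.

**Lemma 6.** *(i) Let $\mu'$ agree with $\mu$ through segment $l$, except that $\mu_{l,a}$, with $a\ne b_l$, is raised by $v$ and becomes the unique maximum. If $R_l$ is small under both sequences, then $\mathbb EN_{l,a}\ge(2-o(1))L/v^2$.*

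*(ii) If $b=b_{l-1}\ne b_l$ and $R_{l-1}$ is small, then $\mathbb EN_{l,b}\ge(2-o(1))L/\delta_l^2$.*

*(iii) Let $b=b_{l-1}\ne c=b_l$. Let $\mu'$ agree with $\mu$ before segment $l-1$, and let $c$ be suboptimal in $\theta=\mu'_{l-1}$. If $R_{l-1}$ and $R_l$ are small under $\mu$, and $R_{l-1}$ is small under $\mu'$, then*
$$\sum_a\big[\mathbb EN_{l-1,a}(\mu_{l-1,a}-\theta_a)^2+\mathbb EN_{l,a}(\mu_{l,a}-\theta_a)^2\big]\ge(4-o(1))L .$$

*Expectations in the conclusions are under $\mu$. The $o(1)$ terms depend only on the gaps, the shifts and the assumed regret bounds.*

*Proof.* Fix $\epsilon\in(0,1/2)$, which tends to zero at the end. Data processing gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(A)\ln(1/\mathbb Q(A))-\ln2$$
for every event $A$.

(i) Let $\mathbb P$ and $\mathbb Q$ be the laws, under $\mu$ and $\mu'$, of the change times and the history through segment $l$. Their divergence is $v^2\mathbb EN_{l,a}/2$. Take $A=\{D_l\ge\lambda^{\epsilon-1},\ N_{l,a}\le D_l/2\}$. Markov's inequality gives $\mathbb P(A)\to1$ and $\mathbb Q(A)\le\lambda^{1-\epsilon-o(1)}$.

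(ii) Number the slots from the start of segment $l-1$. Under $\mathbb P_j$, that segment has length $j$ and segment $l$ never ends. Under $\mathbb P_\infty$, segment $l-1$ never ends. Put $k=\lfloor2(1-2\epsilon)L/\delta_l^2\rfloor$. Let $A_j$ be the event that an arm other than $b$ is played in slots $j+1,\dots,j+k$.

Until the first such play, the log-likelihood ratio of $\mathbb P_j$ to $\mathbb P_\infty$ is at most
$$k\delta_l^2/2+\delta_l\max_{i\le k}|\xi_{j+1}+\dots+\xi_{j+i}|$$
under $\mathbb P_j$. By Kolmogorov's inequality, this exceeds $(1-\epsilon)L$ with probability at most $2/(\epsilon^2L)$. Hence $\mathbb P_j(A_j)\le o(1)+\lambda^{\epsilon-1}\mathbb P_\infty(A_j)$. Moreover,
$$\sum_j\lambda(1-\lambda)^{j-1}\mathbb P_\infty(A_j)\le\frac{\lambda k}{(1-\lambda)^k}\sum_t(1-\lambda)^{t-1}\mathbb P_\infty(b\text{ is not played at }t).$$
The last sum is the expected number of suboptimal plays in segment $l-1$, so the right side is at most $\lambda^{1-o(1)}$. Since $\mathbb P(D_l<k)\to0$, we conclude that $N_{l,b}\ge k$ with probability tending to one.

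(iii) Let $\mathbb P$ be the law under $\mu$ of $T_0,\dots,T_{l-1}$, of $j=D_{l-1}$ and $s=D_{l-1}+D_l$, and of the history through segment $l$. Define $\mathbb Q$ on the same space by running $\mu'$ through segment $l-1$, setting $s=D_{l-1}$, and then drawing $j$ uniformly from $\{1,\dots,s\}$.

The likelihood ratio of $(j,s)$ is $\lambda s/(1-\lambda)$ for $j<s$. By the chain rule and Jensen's inequality, $\mathrm{KL}(\mathbb P\|\mathbb Q)$ is at most $\ln\frac2{1-\lambda}$ plus half the sum in the statement.

Among the last $s$ slots, call slot $t$ a *mismatch* if $t\le j$ and $b$ is not played, or if $t>j$ and $c$ is not played. Let $A$ be the event that $s-j\ge\lambda^{\epsilon-1}$ and there are at most $\lambda^{-\epsilon}$ mismatches. Then $\mathbb P(A)\to1$.

Given the actions, two values of $j$ compatible with $A$ differ by at most $2\lambda^{-\epsilon}$, because every slot between them is a mismatch for one of the two. Also, $A$ forces at least $\lambda^{\epsilon-1}/2$ plays of $c$, which is suboptimal under $\mathbb Q$. Thus
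$$\mathbb Q(A)\le\frac{2\lambda^{-\epsilon}+1}{\lambda^{\epsilon-1}}\cdot\lambda^{1-\epsilon-o(1)}=\lambda^{2-3\epsilon-o(1)}.\qquad∎$$

We can now determine the optimal regret in the two-armed model.

**Theorem 1.** *Let $\kappa^*=\sigma^2\max\{2\Delta_{\max}/\Delta_m^2,\ 1/(2\Delta_\mu)\}$. For every $\mu\in\mathcal G$ and every $T\ge1$, CM-CD with $g=\Delta_\mu$ satisfies*
$$\mathbb E\mathcal R(T)\le(1+\lambda T)\big(\kappa^*L+O(L^{4/5})\big). \tag{16}$$
*Moreover, as $\lambda\to0$, uniformly in $T\ge L^2/\lambda$,*
$$\inf_\pi\sup_{\mu\in\mathcal G}\mathbb E\mathcal R(T)=(\kappa^*+o(1))\,\lambda T\ln\frac1\lambda .$$
*The infimum is over all policies, including those that know $\lambda$, $T$ and the constants in (1).*

*Proof. Upper bound.* Write $\Delta_l$, $z_l$ and $\tilde N_l$ for the quantities of the single suboptimal arm. Since $2\Delta/(\Delta+\Delta_\mu)^2\le1/(2\Delta_\mu)$, we have $\Delta_lz_l\le\kappa^*$.

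A drop may cost more than $\kappa^*L$, but only after a cheap segment. To make this precise, put $\Phi_l=\mathbf 1_{\Omega_l}(\kappa^*L-\Delta_l\tilde N_l)_+$ and $\Phi_{-1}=0$. In (12), we have $\Psi_l\ge\tilde N_{l-1}\Delta_m^2$, because both arms move. Consequently
$$\Delta_l\frac{(4L-\Psi_l)_+}{\delta_l^2}\le\Big(\frac{4\Delta_{\max}L}{\Delta_m^2}-\Delta_{\max}\tilde N_{l-1}\Big)_+\le\kappa^*L+\Phi_{l-1}.$$
By Lemma 5, on $\Omega_l^*$ we have
$$\Delta_l\tilde N_l+\Phi_l=\max\{\Delta_l\tilde N_l,\kappa^*L\}\le\kappa^*L+\Phi_{l-1}+O(m^4).$$
Outside $\Omega_l^*$, we use $\Phi_l\le\kappa^*L$. In all cases,
$$R_l+\Phi_l-\Phi_{l-1}\le\kappa^*L+O(m^4)+\Delta_{\max}Z_l .$$
Sum over $\{l:T_l\le\tau\}$, a set of expected size at most $1+\lambda\mathbb E\tau$, and apply Lemma 4. This proves (16), and also its analogue for bounded stopping times.

*Lower bound.* We give one construction for each term of $\kappa^*$. In both, each mean increases by at least $\Delta_m$ at every change.

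First let $\kappa=2\Delta_{\max}/\Delta_m^2$. At each change, raise the optimal arm by $\Delta_m$ and place the other arm $\Delta_{\max}$ above it. Either $\mathbb ER_{l-1}>L^2$ or Lemma 6(ii) applies. Hence, uniformly in the policy and in $l\ge1$,
$$\mathbb ER_l+(\kappa/L)\,\mathbb ER_{l-1}\ge(\kappa-o(1))L. \tag{17}$$

Next let $\kappa=1/(2\Delta_\mu)$, and fix an integer $p$. For $1\le j\le p$, let $\theta^j$ give mean $j\Delta_\mu$ to the arm with the parity of $j$, and mean $(j-1)\Delta_\mu$ to the other arm. Then $\theta^{j+1}$ arises from $\theta^j$ by raising the suboptimal arm by $2\Delta_\mu$. Take
$$\mu_l=\theta^{j_l}+l(p\Delta_\mu+\Delta_m)(1,1),$$
with independent uniform indices $j_l$.

Fix $j_0,\dots,j_{l-1}$, and let $w_j$ be the mean of $R_l$ when $j_l=j$. For $j<p$, either one of $w_j,w_{j+1}$ exceeds $L^2$, or Lemma 6(i) applies. In both cases $w_j+(\kappa/L)w_{j+1}\ge(\kappa-o(1))L$. Averaging gives
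$$\mathbb ER_l\ge(1-1/p)(\kappa-o(1))L. \tag{18}$$

Finally, fix $\epsilon\in(0,1)$ and let $q=\lfloor(1-\epsilon)\lambda T\rfloor$. Then
$$\mathcal R(T)\ge\sum_{l<q}R_l-\Delta_{\max}(T_q-1-T)_+ .$$
For $T\ge L^2/\lambda$, Chernoff's bound gives $\mathbb E(T_q-1-T)_+\le\sum_{t\ge T}e^{-\epsilon^2\lambda t/2}=o(1)$. Sum (17) or (18) over the segments before $q$, and then let $\epsilon\to0$ and $p\to\infty$. ∎

The first construction is a single deterministic sequence that obeys the gap and shift assumptions of [1]. For small $\lambda$, every policy has $\liminf_T\mathbb E\mathcal R(T)/T>0$ on it.

For instance-wise optimality, we adapt the consistency requirement of [12]. A family of policies indexed by $\lambda$ is *efficient* if every $R_l$ is small, on every sequence that satisfies (1) for some constants with $\Delta_\mu\ge g$.

**Theorem 2.** *Let $K\ge2$, let $\mu$ satisfy (1), and let $0\le g\le\Delta_\mu$.*

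*(a) CM-CD is efficient, and for every $T\geq 1$,*
$$\mathbb E\mathcal R(T)\le\mathbb E\sum_{l:T_l\le T}\big(\kappa_lL+O(L^{4/5})\big). \tag{19}$$
*Here, with $b=b_{l-1}$ and the second term omitted for $l=0$,*
$$\kappa_l=\sum_{a\ne b_l}\Delta_{l,a}z_{l,a}+\mathbf 1_{\{b\ne b_l,\ \rho_l>0\}}\,\Delta_{l,b}\Big(\frac{4\sigma^2-\Psi_l(z_{l-1},z_l)}{\delta_l^2}-z_{l,b}\Big)_+ .$$

*(b) Every efficient family satisfies $\liminf_{\lambda\to0}\mathbb EN_{l,a}/L\ge z_{l,a}$ for $a\ne b_l$. At a drop, every finite limit point $(x_{l-1},x_l)$ of these normalized counts also satisfies*
$$\delta_l^2x_{l,b_{l-1}}+\Psi_l(x_{l-1},x_l)\ge4\sigma^2. \tag{20}$$

*(c) Under CM-CD, $\mathbb EN_{l,a}/L\to x^*_{l,a}$ for every $l$ and $a\ne b_l$. If an efficient family has $\limsup\mathbb EN_{i,a}/L\le x^*_{i,a}$ for all $i\le l$ and $a\ne b_i$, then all these ratios converge to $x^*_{i,a}$.*

*Proof.* (a) Lemmas 4 and 5 give $\sup_l\mathbb ER_l=O(L)$, so the policy is efficient. The $z_{l,a}$ are bounded away from zero, so $\tilde N_{l,a}\ge(1-O(1/m))z_{l,a}L$ on $\Omega_l$. The function $\Psi_l$ is nondecreasing and homogeneous of degree one. Therefore, on $\Omega_l^*$,
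$$\big(4L-\Psi_l(\tilde N_{l-1},\tilde N_l)\big)_+\le L\big(4-\Psi_l(z_{l-1},z_l)\big)_++O(m^4).$$
Lemma 5 now gives $R_l\le\kappa_lL+O(m^4)+\Delta_{\max}Z_l$. Lemma 4 proves (19), also for bounded stopping times.

(b) Consider a finite sequence with unique optimal arms, gaps at least $g$, and nonzero shifts $\delta_i$. It extends to a sequence satisfying (1), by adding one to all means at each later change. So it suffices to check these properties for the alternatives we use.

In Lemma 6(i), let $v\downarrow\Delta_{l,a}+g$, avoiding the at most one value that makes the new $\delta_l$ zero. Together with Lemma 6(ii), this gives the first claim.

At a drop, put $b=b_{l-1}$ and $c=b_l$. Apply Lemma 6(iii) with
$$\theta_b=\mu_{l-1,b},\qquad\theta_c=\mu_{l,c},\qquad\theta_a=\frac{x_{l-1,a}\mu_{l-1,a}+x_{l,a}\mu_{l,a}}{x_{l-1,a}+x_{l,a}}\quad(a\ne b,c).$$
Arm $b$ is the unique optimum of $\theta$, with gaps at least $g$. The resulting inequality is (20).

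For $l\ge2$, it remains to ensure that $\theta_a\ne\mu_{l-2,a}$ for $a=b_{l-2}$. This is automatic if $a=b$. If $a\notin\{b,c\}$, an arbitrarily small decrease of $\theta_a$ achieves it. If $a=c$ and the two values coincide, then $|\gamma_c|=\delta_{l-1}$. In that case (20) follows directly from $x_{l-1,c}\ge2/\delta_{l-1}^2$ and $x_{l,b}\ge2/\delta_l^2$.

(c) The second assertion follows from (b) and (3) by induction on $i$.

For the first assertion, use induction on $l$, with the additional claim that $\tilde N_l/L\to x_l^*$ in probability. Lemma 5 gives the case $l=0$. Given the claim for $l-1$, Lemma 5 shows that $\tilde N_{l,a}/L$ is bounded, and that it exceeds $x^*_{l,a}+\epsilon$ with vanishing probability for each $\epsilon>0$. Lemma 4 then gives $\limsup\mathbb EN_{l,a}/L\le x^*_{l,a}$. By the second assertion, these expectations converge to $x^*_{l,a}$. Combined with the one-sided bound in probability, this proves the claim for $l$. ∎

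When $z$ itself satisfies (20) at every drop, we have $x^*=z$. CM-CD then minimizes the leading term of every $\mathbb ER_l$ among efficient families. In general, no efficient family can lower one entry of $x^*$ without raising another.

Finally, we dispense with the guess $n$. Run CM-CD afresh at successive *levels* $n=2,4,8,\dots$. Let $A(t)$ count the alarms in the first $t$ slots of the current level. Move to the next level as soon as $A(t)<t/n-(\ln n)^2$.

**Theorem 3.** *This policy uses only $K$, $\sigma$ and $g$. It satisfies (16) and (19), under their respective hypotheses on $\mu$ and $g$, with an additional term $O(L^2/\lambda)$ that does not depend on $T$. In particular, with $g=\Delta_\mu$ it attains the minimax constant $\kappa^*$ as $T\to\infty$.*

*Proof.* Consider first a level with $\lambda n<1/4$, and let $\tau$ be its duration truncated at $T$. By (9), an episode that ends in an alarm contains either a change or an interval $I$ of at most $W$ slots with $|\xi(I)|\ge\sqrt{2h|I|}$.

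A given slot starts a segment or ends such an interval with probability at most $\lambda+2We^{-h}\le1/(2n)$. This event is independent of the history $W$ slots earlier. Hence
$$\frac{\mathbb E\tau-1}n-(\ln n)^2\le\mathbb EA(\tau)\le\frac{\mathbb E\tau+W}{2n}.$$
Thus $\mathbb E\tau\le2n(\ln n)^2+W+2$, and these levels cost $O(L^2/\lambda)$ in total.

Let $n^*$ be the first level with $\lambda n^*\ge12$. There are at most seven remaining levels up to $n^*$, and all of them satisfy $1/4\le\lambda n\le24$. By memorylessness, the stopping-time forms of (16) and (19) apply to each, conditionally on its start. Every such level adds at most one partial segment, at a cost of $O(L)$.

It remains to show that level $n^*$ is rarely left. The argument for (10) applies from any state, with the indicator $P_l$ bounded by one and the expected number of episodes bounded by $O(1)$. The estimate on stretches in Lemma 4 also applies from any state. So, with probability $1-o(1)$, the next change finds an alert episode with at least $W$ plays left in its run, and an alarm follows within $W$ slots.

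Consequently, every block of $w=\lceil2/\lambda\rceil+W\le n^*/4$ slots contains an alarm with conditional probability at least $1/2$. Leaving the level at time $t$ requires $j=\lfloor t/w\rfloor\ge3L^2$ and $A(jw)<j/4$. By the Azuma–Hoeffding inequality, this ever happens with probability at most $\sum_{j\ge3L^2}e^{-j/8}=O(\lambda)$. Higher levels therefore cost $O(\lambda T)$, which the error terms absorb. ∎

## 4 Case-Study: RAT Selection

In the radio access technique (RAT) selection problem of [1], a user chooses between a sub-6GHz band and a mm-wave band. The link alternates between line of sight and blockage. We evaluate our formulas for $g=0$ and the illustrative means $(0.6,0.9)$ and $(0.5,0.1)$, listed in that order of bands.

At the onset of a blockage, the shift is $0.8$ and the gap is $0.4$. Exploration determines (2), and the segment costs $(5+o(1))\sigma^2L$. At the end of a blockage, the monitored band moves by only $0.1$, while the gap is $0.3$. Detection determines (2), and the segment costs $(60+o(1))\sigma^2L$.

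Here $z$ satisfies (20), so both costs are optimal among efficient families. The long-run regret per slot is at most $(32.5+o(1))\sigma^2\lambda L$. More than nine tenths of this bound comes from noticing that a blockage has ended.

The third constraint matters when a blockage barely affects the fallback band. Suppose that the first change takes $(0.8,0.9)$ to $(0.8,0.1)$. Exploration and detection alone would call for about $4.08\,\sigma^2L$ plays of the blocked band. By (20), the correct number is $(6.25+o(1))\sigma^2L$.

## 5 Conclusion

For two arms with rare memoryless changes, the optimal time-averaged regret is $(\kappa^*+o(1))\lambda\ln(1/\lambda)$, and it can be attained without knowing the rate of change. For $K$ arms, the same policy attains a Pareto-optimal allocation determined by exploration, detection and the confirmation of drops.

These results are asymptotic in $\lambda$ and assume Gaussian noise of known variance. The parameters of CM-CD were chosen for the proofs and have not been tuned for practice. We do not know the true order of the second term, or whether a policy based on Thompson sampling can attain the same constants.
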